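# On Correctness of Automatic Differentiation Beyond Piecewise Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autodiff systems are routinely run on programs with non-differentiable primitives. Their output is known to be correct at almost all inputs when the primitives are piecewise smooth and, for first derivatives, when they are path differentiable. For which primitives can autodiff be made correct at all? We answer this question exactly for first derivatives, and we show that convexity alone suffices for second derivatives. After refuting three natural approaches by counterexamples, we construct derivatives by averaging smoothings of a primitive over many scales. This gives a second-order chain rule for every convex function: any Borel choice of subgradients can be completed by a positive semidefinite Hessian that is valid almost everywhere in every composition. We then prove a dichotomy: a Borel primitive either splits into countably many Lipschitz pieces, or destroys almost-everywhere differentiability, even in the approximate sense, when composed with some $C^1$ curve. The results apply to programs with conditionals and unbounded loops.

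## 1 Introduction

An automatic differentiation (autodiff) system stores derivatives for a library of primitives and combines them by the chain rule along the run of a program [8]. The points where a primitive is not differentiable cannot be dismissed for having measure zero, because the rest of the program may send many inputs to them. Lee, Yu, Rival and Yang [14] exposed this problem with Cantor-type counterexamples. They also proved that autodiff is correct almost everywhere if the primitives are piecewise analytic under analytic partition (PAP), and they defined suitable derivatives of all orders for such functions.

Their construction reads derivatives off smooth pieces. A primitive need not have such pieces. It may be the optimal value of an inner optimisation problem, the distance to a closed set, or a general convex function. This leads to our question: for which primitives can we register derivatives, once and for all, so that autodiff is correct on every program?

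For first derivatives, the answer is exact. The admissible Borel primitives are those that are Lipschitz on each of countably many sets covering their domain. The new direction here is necessity. Sufficiency can also be derived from a theorem of Maleva and Preiss [16]; we give a short proof with an explicit formula.

For second derivatives, we prove that every convex $f:\mathbb R^n\to\mathbb R$ is admissible. Given any Borel selection $G$ of its subgradients, there is a Borel field $H$ of positive semidefinite matrices such that, for every $d$ and every $C^2$ map $u:\mathbb R^d\to\mathbb R^n$,
$$
D^2(f\circ u)=Du^\top H(u)\,Du+\sum_{i=1}^n G_i(u)\,D^2u_i\qquad\text{almost everywhere.}
$$
The field $H$ does not depend on $u$, and $u$ may take all its values at points where $f$ has no Hessian. Consequently, gradients and Hessians can be computed correctly by autodiff for all programs built from convex primitives, their differences, conditionals and loops.

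Throughout, "null" and "a.e." refer to Lebesgue measure, and $H[a,a]$ means $a^\top Ha$. The class $C^{k-1,1}$ consists of the $C^{k-1}$ functions on $\mathbb R^n$ whose derivatives of order $k-1$ are Lipschitz. A function is *DC* if it is a difference of two finite convex functions on $\mathbb R^n$. A *test curve* is a compactly supported $C^k$ map $\mathbb R\to\mathbb R^n$, where $k\ge1$ is the order under discussion. We use the theorems of Rademacher and Alexandrov [6]: Lipschitz functions have first-order Taylor expansions a.e., and convex functions have second-order ones a.e. Proofs not given in the main text are in the appendix.

## 2 Challenges

We first fix the meaning of correctness. One $C^\infty$ primitive and one conditional already compute the indicator of a Cantor set of positive measure. So, outside the analytic setting, derivatives of programs have to be understood in the following standard sense.

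**Definition 1 (Lusin property).** Let $E\subseteq\mathbb R^d$ be measurable. A measurable map $u:E\to\mathbb R^n$ is **Lusin-$C^k$** if there are $C^k$ maps $u^1,u^2,\ldots$ on $\mathbb R^d$ such that the sets $\{u=u^i\}$ cover almost all of $E$. For $v\in\{u=u^i\}$, we let $T_vu$ be the order-$k$ Taylor polynomial of $u^i$ at $v$, written in the increment $h$.

We use two facts.

* **(F1)** A polynomial of degree at most $k$ that is $o(|h|^k)$ along a set of density one at $0$ is zero. Hence $T_vu$ is well defined a.e., and two Lusin-$C^k$ maps that agree on a measurable set have the same $T_v$ a.e. on it. Also, $T_vu$ equals the ordinary Taylor expansion at almost every point where the latter exists.
* **(F2)** Suppose $u$ is measurable and, for a.e. $v\in E$, some polynomial $Q_v$ of degree at most $k$ satisfies $u(v+h)=Q_v(h)+o(|h|^k)$ as $h\to0$ with $v+h\in E$. Then $u$ is Lusin-$C^k$, and $T_vu=Q_v$ a.e. In fact, Lusin-$C^k$ is equivalent to approximate differentiability of order $k$ a.e. [15].

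**Definition 2 (Correctness).** An autodiff system is **correct to order $k$** on a program if the function $u$ computed by the program is Lusin-$C^k$ on its domain, and the system returns $T_vu$ for a.e. input $v$ in that domain.

By (F1), such a system returns the ordinary derivatives at almost every input where they exist. So the definition implies the correctness condition of [14].

Suppose a gradient $G$ and a Hessian $H$ are registered for $f$. For a curve $\gamma$, autodiff reports the first two derivatives of $f\circ\gamma$ as
$$
G(\gamma)\cdot\gamma'\qquad\text{and}\qquad H(\gamma)[\gamma',\gamma']+G(\gamma)\cdot\gamma''. \tag{1}
$$
We examine three plausible claims about choosing and justifying $G$ and $H$. All are false.

**Claim 1.** For convex $f$, we may register any subgradient together with any limit of Hessians at nearby points.

**Proposition 1.** *For some convex $f$ and smooth $\gamma$, such a choice makes (1) wrong at every input.*

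*Proof.* Let $f(x,y)=\max(y,x^2)$ and $\gamma(t)=(t,t^2)$. At $\gamma(t)$, the vector $(0,1)$ is a subgradient and $\operatorname{diag}(2,0)$ is a limit of Hessians. Formula (1) gives $4$, whereas $(f\circ\gamma)''=2$. ∎

**Claim 2.** Second derivatives can be justified by applying a first-order theorem to the program that computes the gradient.

This works for PAP functions, whose derivatives are again PAP [14]. It fails for convex functions.

**Proposition 2.** *There is a convex $f:\mathbb R^2\to\mathbb R$, differentiable at $(x,0)$ for all $x\in(0,1)$, such that $x\mapsto\nabla f(x,0)$ is not Lusin-$C^1$ on $(0,1)$.*

*Proof.* Let $w$ be continuous on $[0,1]$ and nowhere approximately differentiable [11]. Put
$$f(x,y)=\max_{t\in[0,1]}\big(tx-t^2/2+w(t)y\big).$$
At $(x,0)$, the only maximiser is $t=x$. So $\nabla f(x,0)=(x,w(x))$. ∎

**Claim 3.** For Lipschitz $f$, let $f_r(x)=\mathbb E f(x+r\zeta)$ with $\zeta$ standard Gaussian. Then $\nabla f_r(\gamma)\cdot\gamma'\to(f\circ\gamma)'$ a.e., at least along some sequence $r\to0$.

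**Proposition 3.** *There is a Lipschitz $f:\mathbb R^2\to\mathbb R$ with $f(x,0)\equiv0$ such that $\partial_1f_r(x,0)$ does not tend to $0$ a.e. along any sequence $r\to0$.*

*Proof.* Let $\psi(y)=\max(0,\min(y-1,2-y))$ and
$$f(x,y)=\sum_{j\ge1}2^{-j}\psi(2^jy)\sin(2^jx).$$
The summands are uniformly Lipschitz and are supported on strips with disjoint interiors, so $f$ is Lipschitz. We have
$$\partial_1f_r(x,0)=\sum_{j\ge1} c(2^jr)\cos(2^jx),\qquad c(s)=e^{-s^2/2}\,\mathbb E\psi(s\zeta_2).$$
For $r\le1/2$, some $2^jr$ lies in $[1,2]$, where $c$ has a positive minimum. So the norms of $\partial_1f_r(\cdot,0)$ in $L^2(0,2\pi)$ stay away from zero. These functions are uniformly bounded, and dominated convergence finishes the proof. ∎

The examples show that gradient and Hessian must be constructed together, that the Hessian cannot be obtained by differentiating the gradient, and that shrinking a smoothing radius is not enough. In the next section we average over scales, which cancels oscillations like those in Proposition 3.

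## 3 Universal Rule and Scale-Averaged Derivative

**Definition 3 (Universal rule).** Let $f:\mathbb R^n\to\mathbb R$ be Borel. A **rule of order $k$** for $f$ assigns to each $x$ a polynomial $P_x$ on $\mathbb R^n$ of degree at most $k$, with $P_x(0)=f(x)$ and with coefficients Borel in $x$. The rule is **universal** if, for every $d$ and every $C^k$ map $u:\mathbb R^d\to\mathbb R^n$, the function $f\circ u$ is Lusin-$C^k$ and
$$
T_v(f\circ u)=\big[P_{u(v)}\big(T_vu-u(v)\big)\big]_k\qquad\text{for a.e. }v. \tag{2}
$$
Here $[\cdot]_k$ deletes the terms of degree greater than $k$.

We write a rule of order two as a pair $(G,H)$, where $P_x(z)=f(x)+G(x)\cdot z+\frac12H(x)[z,z]$. The quadratic part of (2) is then the formula in the introduction.

**Definition 4 (Countable pieces).** Let $\mathcal F$ be a class of continuous functions on $\mathbb R^n$. A function $f$ is **countably $\mathcal F$** if there are $f^1,f^2,\ldots\in\mathcal F$ such that the sets $\{f=f^i\}$ cover all of $\mathbb R^n$.

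Unlike Definition 1, this definition allows no exceptional null set.

**Lemma 4.**

1. *If $P$ is universal for $f$ and $u$ is Lusin-$C^k$, then $f\circ u$ is Lusin-$C^k$ and (2) holds.*
2. *Let $\{A^i\}$ be a countable Borel partition of $\mathbb R^n$, let $f=f^i$ on $A^i$, and let $P^i$ be universal for $f^i$. Then the rule equal to $P^i$ on $A^i$ is universal for $f$.*
3. *If $f\circ u$ is Lusin-$C^k$ for all $C^k$ maps $u$, then a rule satisfying (2) for all test curves is universal.*

*Proof.* For parts 1 and 2, apply (F1) on the sets $\{u=u^i\}$ and $u^{-1}(A^i)$, respectively.

For part 3, fix $u$ and a nonzero $e\in\mathbb Q^d$. By Fubini's theorem, the functions witnessing the Lusin property of $f\circ u$ also witness it on almost every line parallel to $e$. On a bounded part of such a line, $u$ agrees with a test curve. Both sides of (2) are measurable in $v$, so Fubini's theorem shows that they agree on $\mathbb Re$ for a.e. $v$. Polynomials that agree on all rational lines through $0$ are equal. ∎

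The next lemma is a law of large numbers across scales.

**Lemma 5 (Averaging).** *Let $K\subset\mathbb R$ be compact, let $Z:K\to\mathbb R$ be $M$-Lipschitz, and let $Z_j\in C^1(\mathbb R)$ and $0\le\eta_j\to0$. Suppose that for all $j\ge1$, $t\in K$ and $s\in\mathbb R$ with $|s-t|\le2^{-j}$,*
$$
|Z_j(t)-Z(t)|\le M2^{-j},\qquad |Z_j'(t)|\le M,\qquad |Z_j'(s)-Z_j'(t)|\le M2^j|s-t|+\eta_j. \tag{3}
$$
*Then $\frac1N\sum_{j=1}^NZ_j'(t)\to Z'(t)$ for a.e. $t\in K$, where $Z'$ is the derivative taken within $K$.*

*Proof.* Each $Z_j|_K$ is Lipschitz with constant $M'=3M+\sup_j\eta_j$. To see this, use the last two bounds in (3) for points at distance at most $2^{-j}$, and the first bound otherwise.

Extend $Z_j|_K$ and $Z$ affinely across the bounded gaps of $K$, and by constants on the unbounded ones. The extensions $W_j$ and $W$ are $M'$-Lipschitz and satisfy $|W_j-W|\le M2^{-j}$. Put $Y_j=W_j'$. The $Y_j$ are bounded by $M'$ and vanish outside a fixed bounded interval. Almost everywhere on $K$, we have $Y_j=Z_j'$ for all $j$, and $W'=Z'$.

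Let $A_i$ be the operator that averages over dyadic intervals of length $2^{-i}$, and fix an integer $q\ge1$. Let $t$ be a density point of $K$ at which the identities above hold. As $j\to\infty$,
$$
|A_{j-q}Y_j(t)-Z'(t)|\le2M2^{-q}+o(1),\qquad |A_{j+q}Y_j(t)-Z_j'(t)|\le M2^{-q}+o(1). \tag{4}
$$
The first estimate holds because $A_{j-q}Y_j(t)$ is a difference quotient of $W_j$ over an interval of length $2^{q-j}$ containing $t$. The second follows from (3) on the part of the averaging interval inside $K$, since the remaining part has vanishing relative length.

Let $d_j=(A_{j+q}-A_{j-q})Y_j$. These functions are bounded in $L^2$ and in $L^\infty$, and $d_i\perp d_j$ when $|i-j|\ge2q$. Hence $\|\frac1N\sum_{j\le N}d_j\|_2^2=O(q/N)$. This is summable along the squares, so the averages tend to zero a.e. along the squares. Uniform boundedness extends the convergence to all $N$. By (4),
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{j\le N}Z_j'-Z'\Big|\le3M2^{-q}\qquad\text{a.e. on }K.$$
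Let $q\to\infty$. ∎

Our averages need not converge at every point, and averaged Hessians blow up across kinks. The following lemma, proved in Appendix A.1, extracts finite values from them.

**Lemma 6 (Selection).** *Let $G_N:\mathbb R^n\to\mathbb R^m$ be Borel maps, bounded in $N$ at each point. Let $H_N$ be Borel fields of positive semidefinite $n\times n$ matrices. Then there are Borel fields $G$ and $H\succeq0$ such that, for every $x$:*

1. *$G(x)$ is a limit point of $(G_N(x))_N$;*
2. *for all $a,b$, if $H_N(x)[a,a]+G_N(x)\cdot b$ has a finite limit, then the limit is $H(x)[a,a]+G(x)\cdot b$.*

We can now repair Claim 3, at every order.

**Proposition 7.** *Let $f\in C^{k-1,1}$, and let $f_r$ be its Gaussian smoothing. The polynomials $\frac1N\sum_{j=1}^NT_xf_{2^{-j}}$ admit a Borel choice of limit points $P_x$, and every such choice is a universal rule of order $k$.*

*Proof.* Uniformly on bounded sets, for $r\le1$,
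$$D^if_r-D^if=O(r)\ \ (i<k),\qquad D^kf_r=O(1),\qquad D^{k+1}f_r=O(1/r).$$
So the coefficients are bounded, and Lemma 6 with $H_N=0$ gives Borel limit points. For a $C^k$ map $u$, the function $f\circ u$ is locally $C^{k-1,1}$. It is therefore Lusin-$C^k$, by Rademacher's theorem and (F2).

Let $\gamma$ be a test curve. The derivatives of $f_r\circ\gamma$ of order below $k$ converge to those of $f\circ\gamma$, with error $O(r)$. Put $Z=(f\circ\gamma)^{(k-1)}$ and $Z_j=(f_{r}\circ\gamma)^{(k-1)}$ with $r=2^{-j}$. Then $Z_j'$ is a finite sum of terms $D^if_r(\gamma)[\gamma^{(a_1)},\ldots,\gamma^{(a_i)}]$ with $i,a_1,\ldots,a_i\le k$. The bounds above and the uniform continuity of the derivatives of $\gamma$ give (3) on every compact interval. By Lemma 5, the averaged $k$-th derivatives converge a.e. to $(f\circ\gamma)^{(k)}$.

The right side of (2) is linear in the polynomial $P_{u(v)}$. So (2) holds along $\gamma$ for every choice of limit points, and Lemma 4(3) applies. ∎

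This argument does not reach second derivatives of convex functions. At a kink, Gaussian smoothing has an error of order $r$ rather than $r^2$, and a Hessian of order $1/r$. We use instead a smoothing that adapts to the shape of $f$.

Let $f$ be convex and $L$-Lipschitz, with conjugate $f^*(p)=\sup_x(p\cdot x-f(x))$. The set $C=\{f^*<\infty\}$ is nonempty, convex and contained in the closed ball of radius $L$. Let $dp$ be Lebesgue measure on its affine hull, or the unit mass if $C$ is a point. In the formula $f(x)=\sup_{p\in C}(p\cdot x-f^*(p))$, we replace the supremum by a softmax at temperature $\varepsilon$:
$$
F_\varepsilon(x)=\varepsilon\log\int_C e^{(p\cdot x-f^*(p))/\varepsilon}\,dp.
$$
Since $C$ is bounded and $f^*\ge-f(0)$, the function $F_\varepsilon$ is smooth. Define
$$
G_N=\frac1N\sum_{j=1}^N\nabla F_{4^{-j}},\qquad H_N=\frac1N\sum_{j=1}^N\nabla^2F_{4^{-j}}. \tag{5}
$$

**Proposition 8.** *Let $f$ be convex and Lipschitz. Then Lemma 6 applies to (5), and yields a universal rule $(G,H)$ of order two with $G(x)\in\overline C$ and $H(x)\succeq0$ for all $x$.*

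*Proof.* The gap $\Delta_x(p)=f(x)+f^*(p)-p\cdot x$ is nonnegative and convex in $p$, and it vanishes on $\partial f(x)\ne\emptyset$. Let $\nu_{x,\varepsilon}$ be the probability measure on $C$ with density proportional to $e^{-\Delta_x/\varepsilon}$. Its mean is $\nabla F_\varepsilon(x)$ and its covariance is $\varepsilon\nabla^2F_\varepsilon(x)$. Thus $G_N\in\overline C$ and $H_N\succeq0$, and Lemma 6 applies.

For a $C^2$ map $u$, we have $f\circ u=\sup_{p\in C}(p\cdot u-f^*(p))$. On each ball, the functions in this supremum have uniformly bounded Hessians. So $f\circ u$ is locally a convex function minus a quadratic, and it is Lusin-$C^2$ by Alexandrov's theorem and (F2). By Lemma 4(3), it remains to check (2) for a test curve $\gamma$.

*Step 1: the gap is of order $\varepsilon$.* Pick $p_0\in\partial f(x)$. Convexity gives $\Delta_x(\frac{p+p_0}2)\le\frac12\Delta_x(p)$. The map $p\mapsto\frac{p+p_0}2$ sends $C$ into itself, so a change of variables gives
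$$\int_Ce^{-\Delta_x(p)/(2\varepsilon)}\,dp\le\int_Ce^{-\Delta_x(\frac{p+p_0}{2})/\varepsilon}\,dp\le2^n\int_Ce^{-\Delta_x(p)/\varepsilon}\,dp.$$
That is,
$$
\int e^{\Delta_x/(2\varepsilon)}\,d\nu_{x,\varepsilon}\le2^n\qquad\text{for all }x\text{ and }\varepsilon. \tag{6}
$$

*Step 2: good times.* Let $\varphi=f\circ\gamma$ and $\beta=L\sup|\gamma''|$. For $R\in\mathbb N$, let $K_R$ be the set of $t\in[-R,R]$ for which some $a\in[-R,R]$ satisfies
$$
|\varphi(t+h)-\varphi(t)-ah|\le Rh^2\qquad\text{for all }h\in\mathbb R. \tag{7}
$$
The set $K_R$ is compact, and $a=\varphi'(t)$. Since $\varphi$ is bounded and has second-order expansions a.e., the sets $K_R$ cover almost all of $\mathbb R$. Applying (7) at two points of $K_R$, each towards the other, shows that $Z=\varphi'|_{K_R}$ is $2R$-Lipschitz.

If $\varphi$ equals a $C^2$ function $g$ on a measurable set $S\subseteq K_R$, then $Z=g'$ at the non-isolated points of $S$, and so $Z'=g''$ a.e. on $S$. Hence $Z'$ equals, a.e. on $K_R$, the second derivative $\varphi''$ given by Definition 1.

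*Step 3: slopes along the curve concentrate.* Fix $R$, and let $t\in K_R$, $r=2^{-j}$, $\varepsilon=r^2$ and $|s-t|\le r$. The constants implicit in $O(\cdot)$ below are independent of $j$, $t$ and $s$. For $p\in C$, put
$$\xi_s(p)=\frac{p\cdot\gamma'(s)-\varphi'(t)}{r}.$$
By (7) at $t$ and Taylor's formula for $\gamma$,
$$
\begin{aligned}
0\le\Delta_{\gamma(s\pm r)}(p)&=\Delta_{\gamma(s)}(p)+\varphi(s\pm r)-\varphi(s)-p\cdot\big(\gamma(s\pm r)-\gamma(s)\big)\\
&\le\Delta_{\gamma(s)}(p)\mp r^2\xi_s(p)+(5R+\beta)r^2 .
\end{aligned}
$$
Therefore $|\xi_s|\le\Delta_{\gamma(s)}/\varepsilon+5R+\beta$. Write $\mathbb E_s$, $\operatorname{Var}_s$ and $\operatorname{Cov}_s$ for moments under $\nu_{\gamma(s),\varepsilon}$. By (6),
$$
\mathbb E_s|\xi_s|^3=O(1). \tag{8}
$$

*Step 4: averaging.* Let $Z_j=(F_\varepsilon\circ\gamma)'$. The formulas for the mean and covariance give
$$
Z_j(s)=\varphi'(t)+r\,\mathbb E_s\xi_s,\qquad Z_j'(s)=\operatorname{Var}_s(\xi_s)+(\mathbb E_sp)\cdot\gamma''(s).
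$$
With (8), these yield the first two bounds in (3).

For the third bound, note that the logarithmic derivative in $s$ of the density of $\nu_{\gamma(s),\varepsilon}$ is $(\xi_s-\mathbb E_s\xi_s)/r$. Let $b_s(p)$ be $\xi_s(p)$, $\xi_s(p)^2$, or a coordinate of $p$. Differentiating under the integral gives
$$
\frac d{ds}\mathbb E_sb_s=\mathbb E_s(\partial_sb_s)+\frac1r\operatorname{Cov}_s(b_s,\xi_s)=O(1/r),
$$
by (8) and $|\partial_s\xi_s|\le\beta/r$. Consequently,
$$|Z_j'(s)-Z_j'(t)|\le O(|s-t|/r)+L\,|\gamma''(s)-\gamma''(t)|.$$
Since $\gamma''$ is uniformly continuous, this is the third bound in (3).

Apply Lemma 5 on every $K_R$, and recall that $Z_j\to\varphi'$ there. We obtain, a.e. on $\mathbb R$,
$$G_N(\gamma)\cdot\gamma'\to\varphi',\qquad H_N(\gamma)[\gamma',\gamma']+G_N(\gamma)\cdot\gamma''\to\varphi''.$$
Lemma 6(2), with $(a,b)=(0,\gamma')$ and with $(a,b)=(\gamma',\gamma'')$, now gives (2) along $\gamma$. ∎

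**Theorem 9 (Second-order chain rule for convex functions).** *Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $G$ be any Borel map with $G(x)\in\partial f(x)$ for all $x$. There is a Borel field $H\succeq0$ such that $(G,H)$ is a universal rule of order two for $f$.*

*Proof.* For a closed ball $B$ meeting $\{f^*<\infty\}$, define
$$f_B(x)=\sup_{p\in B}\big(p\cdot x-f^*(p)\big).$$
This function is convex and Lipschitz. Its conjugate is $f^*$ on $B$ and $+\infty$ elsewhere. By Proposition 8, it has a universal rule $(G_B,H_B)$ with $G_B\in B$ and $H_B\succeq0$. Moreover, $f_B(x)=f(x)$ whenever $G(x)\in B$.

For each $N$, enumerate the closed balls of radius $1/N$ with rational centres. At $x$, use the rule of the first ball that contains $G(x)$. By Lemma 4(2), this gives a universal rule $(G^N,H^N)$ for $f$ with $|G^N-G|\le2/N$ and $H^N\succeq0$. In particular, $f\circ u$ is Lusin-$C^2$ for all $C^2$ maps $u$.

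Apply Lemma 6 to this sequence. The resulting gradient field is $G$; call the matrix field $H$. For a test curve $\gamma$, outside a single null set, the expressions (1) for $(G^N,H^N)$ equal the derivatives of $f\circ\gamma$ for all $N$. By Lemma 6(2), so do the expressions for $(G,H)$. Lemma 4(3) finishes the proof. ∎

Order two is the limit for convex functions. A second antiderivative of a positive, continuous, nowhere approximately differentiable function is convex but not Lusin-$C^3$.

We turn to necessity. The next theorem shows that a Cantor-type counterexample, in the spirit of [14, §2], can be found for every Borel function that is not countably Lipschitz.

**Theorem 10 (Dichotomy).** *Let $f:\mathbb R^n\to\mathbb R$ be Borel and not countably Lipschitz, and let $k\ge1$. Then there are a $C^k$ curve $\gamma$ and a compact set $K\subset\mathbb R$ of positive measure such that $f\circ\gamma$ agrees with no $C^k$ function on any subset of $K$ of positive measure.*

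The proof is in Appendix A.2. It finds a Cantor set on which the difference quotients of $f$ blow up. It then traverses this set slowly enough for $\gamma$ to be $C^k$, but too fast for $f\circ\gamma$.

**Theorem 11.** *Let $f:\mathbb R^n\to\mathbb R$ be Borel.*

1. *$f$ has a universal rule of order one if and only if it is countably Lipschitz.*
2. *If $f$ is countably DC, it has a universal rule of order two. If it is countably $C^{k-1,1}$, it has one of order $k$.*
3. *If $n=1$, then $f$ has a universal rule of order $k$ if and only if it is countably Lipschitz and Lusin-$C^k$.*

*Proof.* The difference of two universal rules is universal for the difference of the functions. So part 2 and sufficiency in part 1 follow from Proposition 7, Theorem 9 and Lemma 4(2). Necessity in parts 1 and 3 follows from Theorem 10 and from taking $u=\mathrm{id}$ in Definition 3. Sufficiency in part 3 is proved in Appendix A.3. ∎

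PAP functions are countably $C^{k-1,1}$ for all $k$. Locally Lipschitz functions and everywhere differentiable functions are countably Lipschitz. A function is countably DC if, at every point, some $C^2$ function touches it locally from above or from below (Appendix A.4). This covers the squared distance to any nonempty closed set. It also covers every Borel value function $\max_{y\in Y}\Phi(x,y)$ for which the maximum is attained and each $\Phi(\cdot,y)$ is $C^2$. No assumption on $Y$, or on uniqueness of the maximiser, is needed.

## 4 Correctness of Autodiff Systems

Consider programs over real variables $x_1,\ldots,x_d$, with the syntax
$$
c\ ::=\ x_i:=f(x_{i_1},\ldots,x_{i_n})\ \mid\ c;c\ \mid\ \mathtt{if}\ (x_i>0)\ c\ c\ \mid\ \mathtt{while}\ (x_i>0)\ c.
$$
Here $f$ ranges over a library of total Borel functions. Partial primitives such as $\log$ are extended by zero. A program denotes a partial map from $\mathbb R^d$ to $\mathbb R^d$, defined where it terminates. The *trace* of a terminating run is its finite sequence of assignments and test outcomes.

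An autodiff system of order $k$ has a rule of order $k$ for each primitive. We require its output to be that of the following procedure. On input $v$, variable $x_i$ initially holds the polynomial $v_i+h_i$. An assignment combines the polynomials of its arguments by the right side of (2). A test inspects only the constant term.

This procedure is Taylor-mode autodiff. In exact arithmetic, forward and reverse mode give the same derivatives for $k=1$. Their nested combinations do so for $k=2$, when $G$ is registered as the derivative of $f$ and $H$ as the derivative of $G$. Indeed, all these modes consult only the registered values along the trace. Their outputs are unchanged if each call at a point $x$ is replaced by the fixed polynomial $z\mapsto P_x(z-x)$, and they are all exact on polynomial straight-line programs [8].

**Theorem 12.** *If all its rules are universal, an autodiff system of order $k$ is correct to order $k$ on every program.*

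*Proof.* Fix a trace, and let $E$ be the set of inputs that follow it. This set is defined by finitely many sign conditions on Borel functions, so it is Borel. Let $u_m:E\to\mathbb R^d$ be the state after $m$ assignments. By induction on $m$, using Lemma 4(1), the map $u_m$ is Lusin-$C^k$ and the system holds $T_vu_m$ for a.e. $v\in E$. A program has countably many traces, and their sets $E$ partition its domain. The claim follows from (F1). ∎

**Corollary 13.** *Let $\mathcal L$ be a library of Borel primitives.*

1. *Suppose $\mathcal L$ contains all $C^1$ functions. Then autodiff can be made correct to order one on all programs if and only if every primitive is countably Lipschitz.*
2. *If every primitive is countably DC, then autodiff can be made correct to order two on all programs. For a convex primitive, any Borel subgradient rule already in use may be kept.*

*Proof.* The positive statements follow from Theorems 9, 11 and 12. Suppose some $f\in\mathcal L$ is not countably Lipschitz, and take $\gamma$ from Theorem 10 with $k=1$. Some straight-line program has $f(\gamma(v_1))$ as an output. By Fubini's theorem, this output is not Lusin-$C^1$. ∎

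Straight-line programs over locally Lipschitz primitives are locally Lipschitz, and those over DC primitives are DC [9]. For these programs, the first-order and second-order Taylor expansions, respectively, exist a.e. in the ordinary sense, and autodiff returns them.

**Remark 1 (A black-box rule).** For Lipschitz primitives, Proposition 7 has a randomised form that needs no knowledge of where $f$ is non-differentiable. Leave the forward values unchanged. At each call $f(x)$, use the gradient $\nabla f(x+2^{-J}\zeta)$, with a fresh Gaussian $\zeta$ and a fresh $J$ uniform in $\{1,\ldots,N\}$. This gradient exists almost surely.

The computed Jacobian is affine in the gradient of each call. Its expectation is therefore the output for the rule $\bar G_N=\frac1N\sum_{j\le N}\nabla f_{2^{-j}}$. The proofs of Proposition 7 and Lemma 4 show that $\bar G_N(u)^\top Du\to D(f\circ u)$ a.e., for every Lusin-$C^1$ map $u$. Since $\bar G_N$ is bounded, induction along the trace shows that the expected output tends to the true Jacobian for a.e. input. By Proposition 3, this fails if a single shrinking radius replaces the random one.

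## 5 Related Work and Discussion

The correctness theorem of Lee et al. [14] has counterparts for higher-order recursive languages, due to Mazza and Pagani [17] and Huot et al. [10]. Murat and Trombetti [19] proved a chain rule for piecewise $C^1$ functions, and Traoré [23] connected that rule to optimisation. These works obtain derivatives from smooth pieces, and our Lemma 4(2) and Theorem 12 follow the same reasoning. A convex function need not have such pieces. An antiderivative of the Cantor function is not even countably $C^{1,1}$, since Baire's theorem would otherwise make the Cantor function Lipschitz on a nonempty relatively open part of the Cantor set.

The conservative fields of Bolte and Pauwels [3] justify first-order autodiff for path-differentiable functions, including all convex ones. They do not treat Hessians. They also exclude many Lipschitz functions, such as the one in Proposition 3, whose Clarke subgradients on the $x$-axis can have nonzero first coordinate.

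Ambrosio and Dal Maso [2] proved a chain rule for all Lipschitz functions, using derivatives along subspaces that depend on the inner map. Alberti and Marchese [1] obtained such subspaces for general measures. Maleva and Preiss [16] showed that the subspaces can be chosen independently of the inner map, and Kolář and Maleva [13] extended this to pointwise Lipschitz maps. Extending their partial linear derivatives to all of $\mathbb R^n$ gives a universal rule of order one. We therefore do not claim the existence of such a rule as new. Our contributions at order one are the averaging formula and the converse in Theorem 10.

At order two, Savaré and Tomarelli [22] studied chain rules for scalar compositions of functions with bounded Hessian. Variational analysis gives pointwise second-order chain rules under constraint qualifications and extra regularity of the outer function [18, 21]. Theorem 9 makes neither assumption. In exchange for holding only a.e., it supplies one matrix per point, as an autodiff system needs. We know of no earlier result of this kind for general convex functions of several variables.

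Several of our tools have precedents. Generalised limits of smoothed gradients appear in Mokobodzki's approach to Lipschitz calculus (see [4]). Dyadic martingales are used to study scale averages of difference quotients in [5]. Softmax smoothing is classical [20], and (6) is a standard estimate for log-concave densities. The tree construction in Appendix A.2 is modelled on the usual proof of the open graph dichotomy [7].

We close with the limits of our results. For $k\ge2$ and $n\ge2$, we give sufficient conditions and a necessary one, but not the exact class. In particular, we do not know whether $f$ must have a universal rule of order two whenever all its compositions with $C^2$ maps are Lusin-$C^2$. The necessity in Corollary 13 uses the requirement that derivatives exist, so it does not concern weaker notions of correctness that ignore non-differentiable programs. Our rules are defined by limits in exact real arithmetic, and we make no claim about their cost. Finally, correctness at almost all inputs does not by itself imply convergence of gradient descent [10, 14].

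## Broader Impact

This work is theoretical. It may help library designers decide which primitives can be given reliable derivative rules. We expect no other direct societal effect.

## A Proofs for Results in §3

### A.1 Proof of Lemma 6

A pointwise bounded sequence of Borel maps $y_N$ into a Euclidean space has a Borel limit point $y$. To construct one, put $y^1=\liminf_Ny_N^1$. Given $y^1,\ldots,y^i$, take the lower limit of $y_N^{i+1}$ over those $N$ with $\max_{i'\le i}|y_N^{i'}-y^{i'}|<1/l$. Let $y^{i+1}$ be the monotone limit of these numbers as $l\to\infty$. By induction, $(y^1,\ldots,y^{i+1})$ is Borel and is a limit point of the corresponding coordinates of $y_N$.

Now put
$$q_N(x,a)=\max_{i\le N}H_i(x)[a,a]^{1/2},\qquad V(x)=\{a:\sup_Nq_N(x,a)<\infty\}.$$
Each $q_N(x,\cdot)$ is a seminorm, so $V(x)$ is a linear subspace. For every $z\in\mathbb R^n$,
$$
\operatorname{dist}(z,V(x))=\inf_{l\ge1}\ \sup_N\ \inf_{a\in\mathbb Q^n}\big(|a-z|+q_N(x,a)/l\big).
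$$
Indeed, the inner infimum may be taken over $\mathbb R^n$ by continuity. The functions being minimised increase with $N$ and have compact sublevel sets, so this infimum commutes with $\sup_N$. Letting the integer $l$ tend to infinity gives the formula.

Thus $\operatorname{dist}(z,V(x))^2$ is Borel in $x$. By polarisation, so is the orthogonal projection $\Pi(x)$ onto $V(x)$. The sequence $(G_N,\Pi H_N\Pi)$ is pointwise bounded. Let $(G,H)$ be a Borel limit point of it, so that $H\succeq0$.

Suppose $H_N(x)[a,a]+G_N(x)\cdot b$ has a finite limit. Since $G_N(x)$ is bounded, $a\in V(x)$, and so $H_N(x)[a,a]=(\Pi H_N\Pi)(x)[a,a]$. Passing to a subsequence that converges to $(G(x),H(x))$ identifies the limit. ∎

### A.2 Proof of Theorem 10

*Step 1: a set on which $f$ is nowhere Lipschitz.* Call a set *small* if it is a countable union of sets on each of which $f$ is Lipschitz. A real Lipschitz function on a subset of $\mathbb R^n$ extends to a Lipschitz function on $\mathbb R^n$. So the hypothesis says that $\mathbb R^n$ is not small.

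Since $f$ is Borel, there is a Polish topology $\tau$ on $\mathbb R^n$, finer than the usual one, in which $f$ is continuous [12, §13]. Take a complete metric for $\tau$, and add $|x-x'|+|f(x)-f(x')|$ to it. The result $\rho$ is again a complete metric for $\tau$.

The union of all small $\tau$-open sets is small, since $\tau$ has a countable base. Its complement $X$ is therefore nonempty and $\tau$-closed. If a $\tau$-open set $U$ meets $X$, then $f$ is not Lipschitz on $U\cap X$, because otherwise $U$ would be small. Hence every nonempty relatively open subset of $X$ contains pairs of distinct points that are arbitrarily close and have arbitrarily large difference quotients.

*Step 2: a tree of sets.* Put $\theta_m=2^{-m-3}$ for $m\ge0$. For finite binary words $\sigma$, we construct nonempty relatively open sets $U_\sigma\subseteq X$ and integer powers of two $\delta_\sigma$ with these properties:

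* $U_\sigma$ has $\rho$-diameter at most $4^{-|\sigma|}$, and it contains the $\tau$-closures of $U_{\sigma0}$ and $U_{\sigma1}$.
* $\delta_\emptyset\le1/2$ and $\delta_{\sigma i}\le\delta_\sigma/2$.
* For $m=|\sigma|$, all $x\in U_{\sigma0}$ and $x'\in U_{\sigma1}$ satisfy
$$
|x-x'|<\frac{(\theta_m\delta_\sigma)^k}{m+1},\qquad|f(x)-f(x')|>(m+1)\,\delta_\sigma^k. \tag{9}
$$

Start from any $U_\emptyset$ of diameter at most $1$. Given $U_\sigma$, choose distinct $x,x'\in U_\sigma$ whose difference quotient exceeds $(m+1)^2(2/\theta_m)^k$. Let $\delta_\sigma$ be the least integer power of two satisfying the first inequality in (9). By minimality, $|x-x'|\ge(\theta_m\delta_\sigma/2)^k/(m+1)$, which gives the second inequality. Choosing the pair close enough makes $\delta_\sigma$ as small as required. Both inequalities persist on small relative neighbourhoods of $x$ and $x'$, which we take as $U_{\sigma0}$ and $U_{\sigma1}$.

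By completeness, each infinite word $\omega$ determines a unique point $x_\omega$ lying in $U_\sigma$ for all prefixes $\sigma$ of $\omega$. For every $m$, the set $Y$ of all values $f(x_\omega)$ is covered by $2^m$ sets of diameter at most $4^{-m}$. So $Y$ is null.

*Step 3: the curve.* Call $[0,1)$ a cell of level $0$, and label it by the empty word. Cut each cell of level $m$ with label $\sigma$ into half-open cells of level $m+1$ and length $\delta_\sigma$. There are at least two of them, and we label them alternately $\sigma0$ and $\sigma1$. Every $t\in[0,1)$ thus receives an infinite label $\omega(t)$.

Let $K$ consist of those $t$ that, for every $m$, lie at distance at least $\theta_m\delta_\sigma$ from both endpoints of their cell of level $m+1$. Here $\sigma$ is the prefix of $\omega(t)$ of length $m$. The set $K$ is compact, and its measure is at least $1-\sum_m2\theta_m=1/2$. Define $\gamma(t)=x_{\omega(t)}$ for $t\in K$.

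Let $t,t'\in K$. If their labels are equal, then $\gamma(t)=\gamma(t')$. Otherwise, let $\sigma$ be the longest common prefix of the labels, and let $m=|\sigma|$. The two points lie in different cells of level $m+1$, so $|t-t'|\ge\theta_m\delta_\sigma$. By (9),
$$|\gamma(t)-\gamma(t')|\le\frac{|t-t'|^k}{m+1}.$$
There are finitely many words of each length, so the bound $|t-t'|\ge\theta_m\delta_\sigma$ forces $m\to\infty$ as $|t-t'|\to0$. Thus $\gamma(t)-\gamma(t')=o(|t-t'|^k)$ uniformly on $K$. This is the hypothesis of Whitney's extension theorem [24] with all derivatives of orders $1,\ldots,k$ prescribed to be zero. So $\gamma$ extends to a $C^k$ curve on $\mathbb R$.

*Step 4: the composition.* Suppose $f\circ\gamma$ equals a $C^k$ function $g$ on a measurable set $S\subseteq K$ of positive measure. Then $g(S)\subseteq Y$ is null. Since $g$ is a local diffeomorphism where $g'\ne0$, we have $g'=0$ a.e. on $S$. The derivative of a $C^1$ function vanishes a.e. on its zero set, so all of $g',\ldots,g^{(k)}$ vanish a.e. on $S$. Pick a density point $t\in S$ where they vanish. Then $g(t')-g(t)=o(|t'-t|^k)$ as $t'\to t$.

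Let $\sigma$ be the prefix of $\omega(t)$ of length $m$. The cell of level $m+1$ containing $t$ has an adjacent cell whose label is the other child of $\sigma$. That cell has length $\delta_\sigma$ and lies within distance $2\delta_\sigma$ of $t$. By density, it contains a point $t'\in S$ for all large $m$. Now (9) gives
$$|g(t')-g(t)|>(m+1)\,\delta_\sigma^k\ge(m+1)\,2^{-k}|t'-t|^k.$$
Letting $m\to\infty$ gives a contradiction. ∎

### A.3 Proof of sufficiency in Theorem 11(3)

Let $g^1,g^2,\ldots$ witness that $f:\mathbb R\to\mathbb R$ is Lusin-$C^k$. The set $S=\mathbb R\setminus\bigcup_i\{f=g^i\}$ is Borel and null. For $x\notin S$, let $P_x=T_xg^i$ for the first $i$ with $f(x)=g^i(x)$. For $x\in S$, let $P_x$ be the constant $f(x)$.

Take a $C^k$ function $u:\mathbb R^d\to\mathbb R$, and put $E=u^{-1}(S)$. Outside $E$, the Lusin property and (2) follow from the ordinary chain rule and (F1).

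Near a point where $Du\neq0$, preimages of null sets under $u$ are null. So $Du=0$ a.e. on $E$, and then all derivatives of $u$ of orders $1,\ldots,k$ vanish a.e. on $E$. At such a point $v$, every Lipschitz function $\ell$ satisfies
$$\ell(u(v+h))=\ell(u(v))+o(|h|^k).$$
Since $f$ is countably Lipschitz, countably many sets $\{f\circ u=\ell\circ u\}$ cover $E$. By (F2), $f\circ u$ is Lusin-$C^k$ on $E$, and its Taylor polynomial there is a.e. the constant $f(u(v))$. This is (2) on $E$. ∎

### A.4 The examples after Theorem 11

An analytic piece of a PAP function agrees, on each closed ball in its domain, with a compactly supported smooth function. Countably many such balls cover that domain, so PAP functions are countably $C^{k-1,1}$ for all $k$.

Let $B$ range over the open balls with rational centre and radius, and $m$ over the positive integers. If $f$ is locally Lipschitz or everywhere differentiable, then the sets
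$$\{x\in B:|f(y)-f(x)|\le m|y-x|\text{ for all }y\in B\}$$
cover $\mathbb R^n$, and $f$ is Lipschitz on each of them.

Finally, let $S_{B,m}$ be the set of $x\in B$ such that $|f(x)|\le m$ and, for some $p_x$ with $|p_x|\le m$,
$$f(y)\ge f(x)+p_x\cdot(y-x)-m|y-x|^2\qquad\text{for all }y\in B.$$
These sets cover all points where a $C^2$ function touches $f$ locally from below. If $S_{B,m}$ is nonempty, let $g(y)$ be the supremum of the right side over $x\in S_{B,m}$. Then $g$ is finite on $\mathbb R^n$, the function $g+m|\cdot|^2$ is convex, and $g=f$ on $S_{B,m}$. Applying the same argument to $-f$ covers the points touched from above. So a function touched from one side at every point is countably DC. ∎
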